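\documentclass[3p, authoryear, 10pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[colorlinks]{hyperref}
\usepackage{cleveref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newproof{proof}{Proof}

\newcommand{\A}{\mathcal A}
\newcommand{\dd}{\mathrm d}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\Q}{\mathcal Q}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}

\begin{document}

\begin{frontmatter}
\title{The exact price of uniformity in mean estimation for monotonic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct anytime-valid uniform confidence bands for the mean of a bounded monotonic process. After $T$ i.i.d.\ observations, at a point where the standard deviation is $\sigma$ and the mean is at distance $m$ from $\{0,1\}$, the leading term of the half-width is $\sigma\sqrt{2H/T}$, where $H=\log(1/\delta)+\log(1+m/\sigma)+\log\log(e/\sigma)+\log\log(eT)$. The bands are fully empirical and require no regularity. A lower bound for arbitrary bands shows that neither the constant nor any of the four terms can be reduced. For dependent observations with a constant conditional mean, the same guarantee holds with $m/\sigma^2$ in place of $m/\sigma$, and the coin-betting statistic cannot avoid this loss. Our main tool is a version of Ville's inequality for pointwise ordered families of bets.
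\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $F(y)=\E[f(X,y)]$ be the mean of a random non-decreasing function with values in $[0,1]$. The standard examples are a cumulative distribution function (CDF) and the risk of a predictor as a function of a threshold. We look for a confidence band for $F$ that is \emph{uniform} in $y$, \emph{anytime-valid} in the sample size $T$, and \emph{adaptive} to the variance of $f(X,y)$.

Proposition 1 of \citet{cfr} gives such a band on $[0,1]$. It bounds $F(y_0)$ by a coin-betting confidence limit computed at a neighbouring point $y$, with threshold $\log\frac{2\sqrt T}{|y-y_0|\delta}$. The width therefore shrinks no faster than $\sqrt{T^{-1}\log T}$ where the variance is positive, and its rigorous analysis is left open there. The use of a neighbouring point has a further cost. For $f(x,y)=\II\{y\geq1/2\}$, the width tends to $1$ as $y_0\uparrow1/2$, for every $T$.

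In this work, we control the coin-betting statistic at the point of interest itself. The resulting band lies within
\begin{equation}\label{eq:intro}
\sqrt{2\hat VC/T}+4C/T\,,\qquad C=\hat H+O\big(\log(2+\hat H)\big)\,,
\end{equation}
of the empirical mean $\hat F$. Here $\hat V$ is the empirical variance, and, with $\hat\sigma^2=\hat V+1/T$ and $\hat m=\min\{\hat F,1-\hat F\}$,
\begin{equation}\label{eq:H}
\hat H=\log\frac1\delta+\log\Big(1+\frac{\hat m}{\hat\sigma^\gamma}\Big)+\log\log\frac e{\hat\sigma}+\log\log(eT)\,.
\end{equation}
The exponent is $\gamma=1$ for i.i.d.\ data, and $\gamma=2$ if only the conditional mean is assumed constant. For i.i.d.\ data, we prove that \eqref{eq:intro} is asymptotically minimax among all valid bands, with its exact constant. For dependent data, we prove that the coin-betting statistic requires the exponent $2$. In both cases, $C=\log\log T+(\frac52+o(1))\log\log\log T$ wherever the variance is bounded away from zero, and $\frac52$ cannot be lowered in \eqref{eq:intro}.

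\paragraph{Related work}
Coin-betting confidence sequences for a single mean were developed by \citet{oj} and \citet{wr}. For general monotonic processes, the closest work is \citet{cfr}. \citet{nguyen} give a fixed-time band of constant width, and \citet{hzra} give anytime-valid control of a monotonic risk at one prescribed level. \citet{mh} and \citet{hzrb} allow arbitrary dependence and a time-varying target, at the price of a rate $\sqrt{T^{-1}\log T}$ on continuous i.i.d.\ data.

More is known about CDFs. \citet{hr} obtain an anytime-valid band of constant width at the iterated-logarithm rate, as well as a variance-adaptive band. \citet{dw} obtain fixed-time relative entropy bands with an iterated-logarithm correction in the tails. \citet{chr} construct variance-adaptive bands that are asymptotically anytime-valid, and identify sharp minimax constants (see \Cref{sec:cdf}). For a CDF the mean determines the variance and $\hat m/\hat\sigma^2\leq2$, so the second term of \eqref{eq:H} plays no role in that literature.

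Our proofs borrow several standard devices. These are union bounds over geometric epochs \citep{hrms}, the expected maximal likelihood ratio of \citet{shtarkov}, the square-root martingale from the usual proof of the theorem of \citet{kakutani}, and peeling by Hellinger distance \citep{ws}. The first lower bound uses a truncated likelihood ratio argument, as in multiscale testing \citep{ds}. The second is inspired by the feedback scheme of \citet{horstein}.

\paragraph{Notation}
We write $[a:b]$ for the integers from $a$ to $b$, $Pq$ for $\int q\,\dd P$, and $m(\mu)=\min\{\mu,1-\mu\}$. For $x\geq1$, let $w_1=1+\log_2x$, $w_2=1+\log w_1$, $w_3=1+\log w_2$, and $w(x)=w_1w_2w_3^2$. The function $w$ is non-decreasing, $w(1)=1$, and
\begin{equation}\label{eq:w}
w(xx')\leq w(x)w(x')\,,\qquad\textstyle\sum_{j\geq0}1/w(2^j)\leq2\,.
\end{equation}
The first inequality follows from $1+a+b\leq(1+a)(1+b)$ for $a,b\geq0$, and the second from comparison with an integral. Throughout, $K=10^6$.

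\section{Setting}

Let $\Y\subseteq\R$ be an interval, and let $f:\X\times\Y\to[0,1]$ be a Borel function that is non-decreasing in its second argument. The observations $(X_t)_{t\geq1}$ and the deterministic function $F$ satisfy one of two assumptions.
\begin{itemize}
\item[(A$_1$)] The $X_t$ are i.i.d.\ with law $P$, and $F(y)=\E[f(X_1,y)]$.
\item[(A$_2$)] For each $t$ and $y$, $\E[f(X_t,y)\,|\,X_1,\dots,X_{t-1}]=F(y)$ almost surely.
\end{itemize}
The first is the setting of \citet{cfr}, and it implies the second. We let $\gamma\in\{1,2\}$ denote the index of the assumption in force. For $\delta\in(0,1]$, a \emph{$(1-\delta)$-uniform confidence sequence} is a family of intervals $[L_T(y),U_T(y)]$, computed from $X_1,\dots,X_T$, that contain $F(y)$ for all $T\geq1$ and all $y\in\Y$ on an event of probability at least $1-\delta$. We set
$$\hat F_T(y)=\frac1T\sum_{t=1}^Tf(X_t,y)\,,\qquad\hat V_T(y)=\frac1T\sum_{t=1}^T\big(f(X_t,y)-\hat F_T(y)\big)^2\,,\qquad\hat\sigma_T(y)=\sqrt{\hat V_T(y)+1/T}\,.$$
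Note that $\hat\sigma_T(y)\leq1$.

\section{Method}

We first define the statistic and its threshold, and then explain how monotonicity makes the threshold valid at all points simultaneously.

\paragraph{Coin-betting with capped bets}
The admissible bets against a candidate mean $\mu\in[0,1]$ form the set $\A_\mu=[-\frac1{1-\mu},\frac1\mu]\cap\R$. For $r\geq1$, we define
$$\psi_T(y,\mu,r)=\max\left\{\sum_{t=1}^T\log\big(1+\alpha(f(X_t,y)-\mu)\big)\,:\,\alpha\in\A_\mu\,,\ |\alpha|\leq\frac r{\sqrt T}\right\}\,.$$
When $r\geq\sqrt T/m(\mu)$ the cap is inactive, and this is the statistic used by \citet{oj} and \citet{cfr}. Larger bets will be charged a larger threshold. We let $C_T(r,\mu)$ be the solution $C\geq2$ of
\begin{equation}\label{eq:C}
\frac{e^C}{C^{3/2}+v\,C^{(3-\gamma)/2}}=\frac K\delta\,w(T)\,w(r)\,w(v)\,,\qquad\text{where }v=1+r^\gamma m(\mu)\,.
\end{equation}
On $[2,\infty)$ the left-hand side increases from a value below $K$ to infinity. So the solution exists, is unique, and exceeds $\log K>13$. It is non-decreasing in $T$, $r$ and $v$, also when these are treated as free variables.

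\paragraph{Leveraging monotonicity}
A positive bet against the true mean can be written as $\alpha=1/(\kappa+F(y))$, with $\kappa\geq0$. Its wealth is then
$$M_T(\kappa,y)=\prod_{t=1}^T\frac{\kappa+f(X_t,y)}{\kappa+F(y)}\,.$$
For fixed $\kappa$, the numerators are pointwise ordered in $y$. This allows us to extend Ville's inequality to a whole interval of points. The proof is in \Cref{sec:tech}.

\begin{lemma}\label{lemma:main}
Let $\kappa\geq0$, $s>0$, $C\geq10$, and let $n\geq1$ be an integer. Let $\J\subseteq\Y$ be an interval on which $\kappa+F\geq s$ and $F$ varies by at most $\Delta$. Then
$$\PP\Big(\max_{T\in[n:2n]}\sup_{y\in\J}M_T(\kappa,y)>e^C\Big)\leq
\begin{cases}360\,\big(C+\Delta\sqrt{nC}/s\big)\,e^{-C}&\text{under \textup{(A$_1$)}}\,,\\[2pt]
44\,\big(1+\Delta n/s^2\big)\,e^{-C}&\text{under \textup{(A$_2$)}}\,.\end{cases}$$
\end{lemma}

We can now prove the main result.

\begin{proposition}\label{pro:main}
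Assume \textup{(A$_\gamma$)}. With probability at least $1-\delta$, for all $T\geq1$ and all $y\in\Y$,
$$F(y)\in I_T(y)=\big\{\mu\in[0,1]\,:\,\psi_T(y,\mu,r)\leq C_T(r,\mu)\text{ for all }r\geq1\big\}\,.$$
In particular, $L_T(y)=\inf I_T(y)$ and $U_T(y)=\sup I_T(y)$ define a $(1-\delta)$-uniform confidence sequence.
\end{proposition}

\begin{proof}
Suppose that $\psi_T(y,F(y),r)>C_T(r,F(y))$, and let $\alpha$ attain the maximum in $\psi_T$. We first show that $|\alpha|\geq T^{-1/2}$. Otherwise $\alpha$ is an interior maximiser, so the numbers $x_t=\alpha(f(X_t,y)-F(y))$ satisfy $\sum_tx_t/(1+x_t)=0$. For $T=1$ this gives $\psi_T=0$. For $T\geq2$ it gives
$$\psi_T\leq\sum_tx_t=\sum_t\frac{x_t^2}{1+x_t}\leq\frac1{1-T^{-1/2}}<4\,.$$
Both contradict $C_T>13$. Since $C_T$ is non-decreasing in $r$, we may thus take $r=|\alpha|\sqrt T$. Replacing $f(x,y)$ with $1-f(x,-y)$ changes the sign of $\alpha$ and preserves the threshold. It is therefore enough to show that violations with $\alpha>0$ have probability at most $\delta/2$.

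Consider such a violation, and write $\alpha=1/(\kappa+F(y))$. Let $n,R,V\in\{1,2,4,\dots\}$ be such that $T\in[n,2n)$, $r\in[R,2R)$ and $v\in[V,2V)$. Let $C$ solve \eqref{eq:C} with $(n,R,V)$ in place of $(T,r,v)$, and set $s=\sqrt n/(2R)$ and $\Delta=2V/R^\gamma$. Then
$$M_T(\kappa,y)>e^C\,,\qquad s<\kappa+F(y)<3s\,,\qquad m(F(y))\leq\Delta\,.$$

Next, we move $\kappa$ to the grid $\kappa_l=sl^2/(8C)$, $l\in[0:\lceil\sqrt{24C}\rceil]$, which has at most $5.5\sqrt C$ points. Choose $l\geq1$ with $\kappa\in[\kappa_{l-1},\kappa_l]$. Then $\kappa_l+F(y)>s$. Since $u\mapsto\sqrt{u^2+F(y)}$ is $1$-Lipschitz,
$$\kappa_{l-1}+F(y)\geq s\big(1-1/\sqrt{8C}\big)^2\geq4s/5\,.$$
The maximum of $M_T(\cdot,y)$ on $[\kappa_{l-1},\kappa_l]$ is attained at an endpoint or at a stationary point $\kappa^\star$. In the second case, \Cref{lemma:round} gives
$$\log M_T(\kappa_l,y)\geq\big(1-\tfrac1{2C}\big)\log M_T(\kappa^\star,y)>C-\tfrac12\,.$$
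In both cases, some grid point $\kappa'$ satisfies $M_T(\kappa',y)>e^{C-1/2}$, and $y$ belongs to one of the two deterministic intervals
$$\{\kappa'+F\geq4s/5\,,\ F\leq\Delta\}\,,\qquad\{\kappa'+F\geq4s/5\,,\ F\geq1-\Delta\}\,.$$

We apply \Cref{lemma:main} to each grid point and each interval, with $4s/5$ and $C-\frac12$ in place of $s$ and $C$. As $\Delta\big(\frac{\sqrt n}{4s/5}\big)^\gamma=2V(5/2)^\gamma$, each application contributes at most $1800\,(C+VC^{1-\gamma/2})\,e^{1/2-C}$, for either value of $\gamma$. The violations associated with $(n,R,V)$ thus have probability at most
$$33000\,\big(C^{3/2}+VC^{(3-\gamma)/2}\big)\,e^{-C}=\frac{33000\,\delta}{K\,w(n)w(R)w(V)}\,.$$
By \eqref{eq:w}, the sum over $(n,R,V)$ is at most $8\cdot33000\,\delta/K<\delta/2$.\qed
\end{proof}

The set $I_T(y)$ contains $\hat F_T(y)$ and depends only on the values observed at $y$. It is therefore unaffected by jumps of $F$ and by reparameterisations of $\Y$.

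The constant $K$ is large, so the band of \citet{cfr} is typically narrower at moderate sample sizes. The two can be intersected without lowering the confidence level. Their proof bounds the regret of the Krichevsky--Trofimov mixture by $2\sqrt T$, while its worst-case value is $4^T/\binom{2T}T$ \citep{co}. The ratio of the latter to the former decreases in $T$, and is below $0.95$ at $T=2$. Restricted to $T\geq2$, their band thus fails with probability at most $0.95\,\delta$. Intersecting it with \Cref{pro:main} at level $\delta/20$ gives a $(1-\delta)$-uniform confidence sequence that is contained in theirs for every $T\geq2$, and has all the rates derived below.

\section{Relaxations}\label{sec:relax}

To make the band explicit, we define, for $a,b\geq1$,
$$B_T(a,b)=\log\frac{5K\,w(T)\,w(a)\,b\,w(b)}\delta\,,\qquad\Gamma_T(a,b)=\sup\big\{x\geq3\,:\,x-\tfrac32\log x-2\log w(4x)\leq B_T(a,b)\big\}\,.$$
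Since $\log w(4x)=O(\log\log x)$, we have, with an absolute implied constant,
\begin{equation}\label{eq:Gamma}
\Gamma_T=B_T+\tfrac32\log B_T+O(\log\log B_T)\,.
\end{equation}
Both relaxations rest on the following implication. If $\mu\in I_T(y)$, $x\geq3$ and $r,a,b\geq1$, then
\begin{equation}\label{eq:self}
x\leq\psi_T(y,\mu,r)\,,\quad r\leq a\sqrt{2x}\,,\quad r^\gamma m(\mu)\leq b\,(2x)^{\gamma/2}\qquad\Longrightarrow\qquad x\leq\Gamma_T(a,b)\,.
\end{equation}
Indeed, $x\geq3$ gives $v\leq b(4x)^{\gamma/2}$. Also $x\leq C_T(r,\mu)$, so \eqref{eq:C} and \eqref{eq:w} yield $e^x\leq e^{B_T(a,b)}x^{3/2}w(4x)^2$.

\paragraph{Binary relative entropy}
Let $\gamma=1$, and let $\kl(p,q)$ be the relative entropy between Bernoulli laws with means $p$ and $q$. Every $\mu\in I_T(y)\cap(0,1)$ satisfies
\begin{equation}\label{eq:kl}
T\,\kl\big(\hat F_T(y),\mu\big)\leq\Gamma_T\big(1/m(\mu),1\big)\,.
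\end{equation}
To see this, call the left-hand side $x$. We may assume $x\geq3$. As in \citet{oj}, concavity of the logarithm shows that the bet $\alpha=(\hat F_T(y)-\mu)/(\mu(1-\mu))\in\A_\mu$ has log-wealth at least $x$. By Pinsker's inequality, $|\alpha|\sqrt T\leq\sqrt{2x}/m(\mu)$. So \eqref{eq:self} applies with $r=\sqrt{2x}/m(\mu)$.

\paragraph{Variance-dependence}
The second relaxation is an empirical Bernstein band.

\begin{proposition}\label{pro:var}
For either value of $\gamma$, for every sample, and for all $T$, $y$ and $\mu\in[L_T(y),U_T(y)]$,
$$\big|\mu-\hat F_T(y)\big|\leq\sqrt{\frac{2\hat V_T(y)\hat C_T(y)}T}+\frac{4\hat C_T(y)}T\,,\qquad\hat C_T(y)=\Gamma_T\left(\frac1{\hat\sigma_T(y)}\,,\,1+\frac{m(\hat F_T(y))}{\hat\sigma_T(y)^\gamma}\right)\,.$$
\end{proposition}

\begin{proof}
We omit $T$ and $y$ from the empirical quantities. It suffices to consider $\mu\in I_T(y)$ with $\Delta=|\hat F-\mu|>0$. Let $D=\hat V+\Delta^2+\Delta$, $\beta=\Delta/D<1$ and $x=T\Delta^2/(2D)$. For $u\geq-\beta$ we have $\log(1+u)\geq u-\frac{u^2}{2(1-\beta)}$. Hence the bet of size $\beta$, with the sign of $\hat F-\mu$, has log-wealth at least
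$$T\beta\Delta-\frac{T\beta^2(\hat V+\Delta^2)}{2(1-\beta)}=x\,.$$
Suppose that $x\geq3$, and let $r=\beta\sqrt T=\sqrt{2x/D}$. As $D\leq9/4$, we have $r\geq1$. As $x\leq T\Delta/2$, we have $\Delta\geq1/T$, so $D\geq\hat\sigma^2$ and $r\leq\sqrt{2x}/\hat\sigma$. Finally, $m(\mu)\leq m(\hat F)+\Delta$ and $\Delta\leq D^{\gamma/2}$, so
$$r^\gamma m(\mu)\leq(2x)^{\gamma/2}\big(1+m(\hat F)/\hat\sigma^\gamma\big)\,.$$
By \eqref{eq:self}, $x\leq\hat C$. This also holds trivially when $x<3$. Thus $\Delta^2\leq2\hat C(\hat V+2\Delta)/T$, and solving for $\Delta$ gives the claim.\qed
\end{proof}

\paragraph{Asymptotic rates}
By \eqref{eq:Gamma} and the definition of $w$, we have $\hat C_T(y)=\hat H+O(\log(2+\hat H))$, with $\hat H$ as in \eqref{eq:H} and an absolute implied constant. This proves \eqref{eq:intro}. For fixed $\delta$ and $T\to\infty$, we also obtain three statements that hold on every sample path.

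First, for each $\eta>0$, uniformly over the points with $\hat V_T(y)\geq\eta$,
\begin{equation}\label{eq:52}
\hat C_T(y)=\log\log T+\big(\tfrac52+o(1)\big)\log\log\log T\,.
\end{equation}
To first order, the half-width at these points is the one that the law of the iterated logarithm imposes on a single mean. Second, $\hat V_T\log(1/\hat\sigma_T)$ is bounded and $\hat C_T=O(\log T)$, so
$$\sup_{y\in\Y}\big(U_T(y)-L_T(y)\big)\leq(1+o(1))\sqrt{2T^{-1}\log\log T}\,.$$
Third, for $\mu\in[\frac14,\frac34]$, the threshold for the uncapped statistic is $C_T(4\sqrt T,\mu)=\frac\gamma2\log T+O(\log\log T)$.

\section{Lower bounds}\label{sec:lower}

\paragraph{Independent observations}
The next result applies to all bands, whether or not they are based on betting or centred at $\hat F_T$.

\begin{proposition}\label{pro:lower}
For each $\varepsilon\in(0,1)$ there is $H_0$ with the following property. Let $\delta\in(0,\frac12)$, and let $N\geq1$ and $n\geq J\geq1$ be integers such that $H=\log(NJn/\delta)\geq H_0$. Then there is $f$ such that any procedure that is a $(1-\delta)$-uniform confidence sequence for every i.i.d.\ law satisfies
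$$\PP\Big(U_T(y)-L_T(y)\geq2(1-\varepsilon)\,\sigma\sqrt{2H/T}\Big)\geq1-2\delta-\varepsilon$$
for some $P$, $y$ and $T$. Here $\sigma^2=\mathrm{Var}_P f(X,y)$, and
\begin{equation}\label{eq:instance}
2N\leq m(F(y))/\sigma\leq6N\,,\qquad\log(1/\sigma)\leq2JH\,,\qquad\log T\leq8nH\,,\qquad T\sigma^2\geq H^4\,.
\end{equation}
\end{proposition}

\begin{proof}
All $o(1)$ terms refer to $H\to\infty$ with $\varepsilon$ fixed, and are uniform in the other parameters.

Divide each interval $[2^{-j-1},2^{-j}]$, $j\in[1:J]$, into $N$ equal parts. Call the resulting endpoints $b_0<\dots<b_d$, where $d=NJ$, and let $h_i=b_i-b_{i-1}$. On $\X=\{0,1\}^d$ and $\Y=(0,d]$, define $f(x,y)=b_{i-1}+h_ix_i$ for $y\in(i-1,i]$. This is non-decreasing in $y$. Under $\PP_\theta$, let the coordinates of each observation be independent Bernoulli variables with means $\theta_i$, and call the mean function $F_\theta$. Set
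$$\Theta=\big[\tfrac12-\tfrac1H,\tfrac12+\tfrac1H\big]^d\,,\qquad T_k=36N^24^J\lceil H\rceil^{4k}\,,\qquad\Delta_k=(1-\varepsilon)\sqrt{H/(2T_k)}\,,\qquad k\in[1:n]\,.$$
For $\theta\in\Theta$ and $y=i$, we have $m(F_\theta(i))=F_\theta(i)\in[Nh_i,2Nh_i]$ and $\sigma\in[h_i/3,h_i/2]$. In particular $1/\sigma\leq6N2^J$. So \eqref{eq:instance} holds at each $T_k$ when $H$ is large.

Fix $\theta\in\Theta$ and a sign $\tau$. Let $\theta^{ik}$ be $\theta$ with $\tau\Delta_k$ added to coordinate $i$. Let $Z_{ik}$ be the likelihood ratio of $\theta^{ik}$ to $\theta$ for the first $T_k$ observations. Under $\theta^{ik}$, $\log Z_{ik}$ has mean $((1-\varepsilon)^2+o(1))H$ and variance $O(H)$. With $R=e^{(1-\varepsilon)H}$, Chebyshev's inequality gives $\PP_{\theta^{ik}}(Z_{ik}>R)=o(1)$. Hence
$$\bar Z=\frac1{dn}\sum_{i,k}Z_{ik}\,\II\{Z_{ik}\leq R\}$$
satisfies $1-o(1)\leq\E_\theta\bar Z\leq1$. For $i\neq i'$, independence gives $\E_\theta[Z_{ik}Z_{i'k'}]=1$. For $k<k'$,
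$$\E_\theta[Z_{ik}Z_{ik'}]=\Big(1+\frac{\Delta_k\Delta_{k'}}{\theta_i(1-\theta_i)}\Big)^{T_k}\leq e^{5T_k\Delta_k\Delta_{k'}}\leq e^{3/H}\,.$$
Each truncated term has second moment at most $R$. Therefore
$$\delta\,\mathrm{Var}_\theta\bar Z\leq\frac{\delta R}{dn}+o(1)=e^{-\varepsilon H}+o(1)=o(1)\,.$$
Write $G_{ik}=[L_{T_k}(i),U_{T_k}(i)]$, and let $E$ be the event that $F_\theta(i)\notin G_{ik}$ for some $(i,k)$. Validity gives $\PP_\theta(E)\leq\delta$. By a change of measure and the Cauchy--Schwarz inequality,
$$\frac1{dn}\sum_{i,k}\PP_{\theta^{ik}}\big(F_\theta(i)\notin G_{ik}\big)\leq\E_\theta[\bar Z\,\II_E]+o(1)\leq\delta+\sqrt{\delta\,\mathrm{Var}_\theta\bar Z}+o(1)=\delta+o(1)\,.$$

Now draw $\theta$ uniformly from $\Theta$. The laws of $\theta$ and $\theta^{ik}$ are within $H\Delta_k/2=o(1)$ in total variation, and $F_\theta(i)=F_{\theta^{ik}}(i)-\tau h_i\Delta_k$. So the average over $(\theta,i,k)$ of $\PP_\theta(F_\theta(i)-\tau h_i\Delta_k\notin G_{ik})$ is at most $\delta+o(1)$. Adding these bounds for the two signs, we find $(\theta,i,k)$ such that $G_{ik}$ contains both points $F_\theta(i)\pm h_i\Delta_k$ with $\PP_\theta$-probability at least $1-2\delta-o(1)$. Since $h_i\geq2\sigma$, these points are at least $2(1-\varepsilon)\sigma\sqrt{2H/T_k}$ apart.\qed
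\end{proof}

On these instances, $\hat V_T(y)/\sigma^2$ and $\hat\sigma_T(y)/\sigma$ tend to $1$ in probability, and $m(\hat F_T(y))$ is within a factor $2$ of $m(F(y))$. By \eqref{eq:instance}, the four terms of \eqref{eq:H} with $\gamma=1$ are then at most $\log(1/\delta)$, $\log N$, $\log J$ and $\log n$ respectively, up to $O(\log H)$. The term $4\hat C_T/T$ is negligible because $T\sigma^2\geq H^4$. So \Cref{pro:var} bounds our width by $(2+o(1))\sigma\sqrt{2H/T}$, which matches \Cref{pro:lower}. Choosing $N=J=n=1/\delta$ shows that none of the four terms can be multiplied by a constant smaller than $1$ while the others are kept.

\paragraph{Dependent observations}
Under (A$_2$), the process can use the past to steer the gamblers' wealth towards a single point.

\begin{proposition}\label{pro:dep}
Let $T\geq1$ and $N\geq2$ be integers, and let $r\in[1,\sqrt T]$. There is a process satisfying \textup{(A$_2$)}, with $F$ valued in $[\frac13,\frac23]$, for which
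$$\PP\Big(\sup_y\psi_T(y,F(y),r)\geq\log\tfrac N2\Big)\geq1-\frac{216\,N\log N}{r^2}\,.$$
\end{proposition}

\begin{proof}
Let $\alpha=r/\sqrt T\leq1$. Let $(Y_t)_{t\geq1}$ be i.i.d.\ uniform on $[1:N]$, and let $g_t(i)=\II\{Y_t\leq i\}-i/N$ for $i\in[1:N]$. Starting from $\pi_0(i)=1/N$, define
$$\bar g_t=\sum_i\pi_{t-1}(i)g_t(i)\,,\qquad u_t(i)=\tfrac\alpha3\big(g_t(i)-\bar g_t\big)\,,\qquad\pi_t(i)=\pi_{t-1}(i)\big(1+u_t(i)\big)\,.$$
Then $|u_t(i)|\leq2/3$, and $(\pi_t)_{t\geq0}$ is a martingale of probability vectors. Take $X_t=(Y_t,\bar g_t)$ and
$$f(X_t,y)=\tfrac13\big(1+\II\{Y_t\leq y\}-\bar g_t\big)\,,\qquad y\in[1,N]\,.$$
This satisfies (A$_2$) with $F(y)=(1+\lfloor y\rfloor/N)/3$. The wealth of the bet $\alpha$ at $y=i$ is $N\pi_T(i)$, so it remains to show that $\pi_T$ is likely to have an atom of mass at least $1/2$.

Let $\Phi_t=\sum_i\pi_t(i)\log\pi_t(i)\in[-\log N,0]$, and let $\E_{t-1}$ denote expectation given the past. We use two facts: $(1+u)\log(1+u)\geq u+u^2/3$ for $|u|\leq1$, and $\E[(g_t(i)-g_t(j))^2]=\frac{|i-j|}N\big(1-\frac{|i-j|}N\big)\geq\frac1{2N}$ for $i\neq j$. They give
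\begin{align*}
\E_{t-1}\Phi_t-\Phi_{t-1}&\geq\frac13\sum_i\pi_{t-1}(i)\,\E_{t-1}[u_t(i)^2]\\
&=\frac{\alpha^2}{54}\sum_{i,j}\pi_{t-1}(i)\pi_{t-1}(j)\,\E\big[(g_t(i)-g_t(j))^2\big]\geq\frac{\alpha^2}{108N}\big(1-\|\pi_{t-1}\|_2^2\big)\,.
\end{align*}
Since $\|\pi_t\|_2^2$ is a submartingale, summing over $t\leq T$ yields $\E[1-\|\pi_T\|_2^2]\leq108N\log N/r^2$. The claim follows from $\max_i\pi_T(i)\geq\|\pi_T\|_2^2$ and Markov's inequality.\qed
\end{proof}

Fix $\delta<1$ and $c\in(0,\frac12]$, and take $r=T^c$ and $N=\lceil r^2/\log^2r\rceil$. With probability tending to one, the statistic reaches $(2-o(1))\log r$. Our threshold at these points is $(\gamma+o(1))\log r$. Thus the threshold with $\gamma=2$ is optimal to first order under (A$_2$), and the one with $\gamma=1$ is not valid under that assumption.

\section{Application to CDF estimation}\label{sec:cdf}

Let $f(x,y)=\II\{x\leq y\}$ and $\gamma=1$. Then \eqref{eq:kl} is an anytime-valid counterpart of the band of \citet{dw}. In \Cref{pro:var} we have $\hat V_T=\hat F_T(1-\hat F_T)$ and $m(\hat F_T)\leq\hat\sigma_T$. Consider the half-width in units of $\sqrt{\hat V_T\,T^{-1}\log\log T}$. It is at most $\sqrt2+o(1)$ where $\hat F_T$ is bounded away from $0$ and $1$. For every $\nu\in(0,1)$, it is at most $2+o(1)$ where $m(\hat F_T)\geq T^{-\nu}/2$. Theorem 4.7 of \citet{chr} shows that $2$ is the minimax constant on the latter region, and attains it with a construction based on an asymptotic law of the iterated logarithm. Here both constants come from one explicit finite-sample band.

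The CDF case also shows that $\frac52$ cannot be lowered in \eqref{eq:52}. Let $P$ be uniform on $[0,1]$. By \citet{kmt}, on a suitable probability space there is a Kiefer process $\mathcal K$ such that $\sup_y|T(\hat F_T(y)-y)-\mathcal K(y,T)|=O(\log^2T)$ almost surely. In the variable $\frac12\log\frac y{1-y}$, the process $\mathcal K(y,\cdot)/\sqrt{y(1-y)}$ is the Ornstein--Uhlenbeck process on Wiener space. The integral test for this process \citep{mountford,klm} states that, for non-decreasing $h\to\infty$ with $\int^\infty h(t)^3e^{-h(t)^2/2}\,\frac{\dd t}t=\infty$, almost surely
$$\max_{y\in[1/4,3/4]}\frac{\mathcal K(y,t)}{\sqrt{y(1-y)}}\geq h(t)\sqrt t\qquad\text{for arbitrarily large }t\,.$$
The integral diverges for $h(t)^2/2=\log\log t+\frac52\log\log\log t$. Rounding $t$ to an integer changes $\mathcal K$ by $O(\sqrt{\log t})$, uniformly in $y$. Also, $\hat V_T(y)=y(1-y)+O(T^{-1/3})$ uniformly, almost surely. Hence, if $\hat C_T$ is replaced by $\log\log T+c\log\log\log T$ with $c<\frac52$, the band of \Cref{pro:var} almost surely misses $F$ on $[\frac14,\frac34]$ infinitely often.

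\section{Technicalities}\label{sec:tech}

We first take $(X_t)_{t\geq1}$ i.i.d.\ with law $P$. A \emph{chain} $\Q$ is a finite family $0\leq q_1\leq\dots\leq q_k$ of bounded Borel functions with $Pq_1>0$. Its \emph{length} is $L=\log(Pq_k/Pq_1)$. We define
$$M_T(q)=\prod_{t=1}^T\frac{q(X_t)}{Pq}\,,\qquad S_T(\Q)=\E\Big[\max_{q\in\Q}M_T(q)\Big]\,.$$
The quantity $S_T$ is subadditive in $\Q$ and unchanged by rescaling the chain. A maximum of martingales is a submartingale, so Doob's inequality gives
\begin{equation}\label{eq:doob}
\PP\Big(\max_{t\leq T}\max_{q\in\Q}M_t(q)>e^C\Big)\leq S_T(\Q)\,e^{-C}\,.
\end{equation}

\begin{lemma}\label{lemma:S}
Every chain satisfies $S_T(\Q)\leq1+TL$ and $S_T(\Q)\leq8e^{Th^2}$, where $h^2=P(\sqrt{q_k}-\sqrt{q_1})^2/Pq_1$.
\end{lemma}

\begin{proof}
We may assume $k\geq2$. Let $p_i=Pq_i$ and $\Pi_i=\prod_{t\leq T}q_i(X_t)$. We have $M_T(q_i)-M_T(q_{i-1})\leq(\Pi_i-\Pi_{i-1})/p_i^T$. The right-hand side is non-negative, with mean $1-(p_{i-1}/p_i)^T\leq T\log(p_i/p_{i-1})$. Summing over $i$ proves the first bound.

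For the second bound, we may assume that $q_1$ is bounded away from zero, by adding to the chain a constant that we then send to zero. We rescale so that $p_1=1$. For $i\in[2:k]$, let $\pi_i=(q_i-q_{i-1})/(q_k-q_1)$, with $\pi_i=1/(k-1)$ where $q_k=q_1$. Let $(\xi_t,\lambda_t)_{t\geq1}$ be i.i.d.\ pairs, where $\xi_t$ has law $q_1\dd P$ and, given $\xi_t$, the label $\lambda_t$ equals $i$ with probability $\pi_i(\xi_t)$. Let $N$ be an independent Poisson variable with mean $T$. With $g=q_k/q_1$, define
$$Z_i=e^{-T(p_i-1)}\prod_{t\leq N\,:\,\lambda_t\leq i}g(\xi_t)\,,\qquad i\in[1:k]\,.$$
The points with different labels form independent Poisson processes, with intensities $T\pi_iq_1\dd P$. Thus $Z_1=1$ and the ratios $Z_i/Z_{i-1}$ are independent. By the exponential formula for Poisson processes they have mean one, since $P[\pi_iq_1(g-1)]=p_i-p_{i-1}$. The same formula gives $\E\sqrt{Z_k}=e^{-Th^2/2}$. The sequence $\sqrt{Z_i}/\E\sqrt{Z_i}$ is a martingale in $i$ that dominates $\sqrt{Z_i}$. By Doob's $L^2$ inequality,
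$$\E\max_iZ_i\leq4e^{Th^2}\,.$$

We now remove the labels and the Poisson sample size. Given $\xi_t$, the mean of $g(\xi_t)^{\II\{\lambda_t\leq i\}}$ is $q_i(\xi_t)/q_1(\xi_t)$, and its unconditional mean is $p_i$. Therefore
$$\E\big[Z_i\,\II\{N\geq T\}\,\big|\,\xi_1,\dots,\xi_T\big]=\Big(\sum_{j\geq T}e^{-Tp_i}\frac{(Tp_i)^j}{j!}\Big)\prod_{t=1}^T\frac{q_i(\xi_t)}{p_i\,q_1(\xi_t)}\,.$$
The sum is at least $1/2$, because $p_i\geq1$ and a Poisson law with integer mean $T$ has median $T$ \citep{choi}. A change of measure and Jensen's inequality then give
$$S_T(\Q)=\E\max_i\prod_{t=1}^T\frac{q_i(\xi_t)}{p_i\,q_1(\xi_t)}\leq2\,\E\max_iZ_i\,,$$
which completes the proof.\qed
\end{proof}

\begin{lemma}\label{lemma:ville}
For every chain of length $L$, every integer $n\geq1$ and every $C\geq10$,
$$\PP\Big(\max_{T\in[n:2n]}\max_{q\in\Q}M_T(q)>e^C\Big)\leq360\,\big(C+L\sqrt{nC}\big)\,e^{-C}\,.$$
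\end{lemma}

\begin{proof}
If $n<10^4C$, then $S_{2n}(\Q)\leq1+2nL\leq1+200L\sqrt{nC}$, and \eqref{eq:doob} suffices. Otherwise, $L_0=\sqrt{C/n}\leq1/100$. We can split $\Q$ into at most $1+L/L_0$ chains of length at most $L_0$. So it is enough to prove the bound $360\,Ce^{-C}$ when $L\leq L_0$.

Let $a(q)=-\log\big(P\sqrt q/\sqrt{Pq}\big)\geq0$. We claim that any chain $\Q'$ of length at most $L_0$, on which $a(q)\leq\bar a$, satisfies
\begin{equation}\label{eq:ball}
S_{2n}(\Q')\leq22\,(1+2C+16n\bar a)\,.
\end{equation}
Rescale so that $Pq\in[1,e^{L_0}]$ on $\Q'$. Then
$$P(\sqrt q-1)^2=(\sqrt{Pq}-1)^2+2\sqrt{Pq}\,\big(1-e^{-a(q)}\big)\leq b\,,\qquad b=e^{L_0}\big(L_0^2/4+2\bar a\big)\,.$$
So $G(q)=P\big[(\sqrt q-1)\,|\sqrt q-1|\big]$ takes values in $[-b,b]$. For real $u\leq u'$ we have $(u'-u)^2\leq2(u'|u'|-u|u|)$. Hence $P(\sqrt{q'}-\sqrt q)^2\leq2(G(q')-G(q))$ whenever $q\leq q'$. Split $\Q'$ into at most $1+8nb$ chains, on each of which $G$ varies by at most $1/(4n)$. By \Cref{lemma:S}, each has $S_{2n}\leq8e$. As $8e^{1.01}<22$, this proves \eqref{eq:ball}.

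Now partition $\Q$ into $\Q_0=\{q:2na(q)\leq C+6\}$ and
$$\Q_j=\{q\,:\,C+6j<2na(q)\leq C+6j+6\}\,,\qquad j\geq1\,.$$
For $q\in\Q_j$ with $j\geq1$, and $T\geq n$, the inequality $M_T(q)>e^C$ implies
$$M_T(\sqrt q)=M_T(q)^{1/2}\,e^{Ta(q)}>e^{C+3j}\,.$$
The square roots of the elements of $\Q_j$ form a chain. Since $\log P\sqrt q=\frac12\log Pq-a(q)$, its length is at most $L_0/2+3/n\leq L_0$. Moreover, H\"older's inequality $Pq^{1/2}\leq(Pq^{1/4})^{2/3}(Pq)^{1/3}$ gives $a(\sqrt q)\leq a(q)$. We apply \eqref{eq:doob} and \eqref{eq:ball} to $\Q_0$ and to these chains of square roots. The total probability is at most
$$22\,e^{-C}\sum_{j\geq0}(10C+49+48j)\,e^{-3j}\leq(232C+1193)\,e^{-C}\,,$$
and this is below $360\,Ce^{-C}$ for $C\geq10$.\qed
\end{proof}

\paragraph{Proof of \Cref{lemma:main}}
Consider the countable set formed by the rationals in $\J$, the discontinuities of $F$ in $\J$, and $\max\J$ if it exists. Any other $y\in\J$ is a decreasing limit of points $y'$ in this set, with $F(y')\to F(y)$ and $f(\cdot,y')\geq f(\cdot,y)$. So the supremum over $\J$ equals the supremum over this set. By monotone convergence, it suffices to treat finitely many points $y_1<\dots<y_k$.

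Under (A$_1$), the functions $\kappa+f(\cdot,y_i)$ form a chain of length at most $\Delta/s$, and \Cref{lemma:ville} applies.

Under (A$_2$), we use the standard representation of a monotonic function as a mixture of indicators. Let $(\zeta_t)_{t\geq1}$ be i.i.d.\ uniform on $[0,1]$ and independent of the data, and let $W_{t,i}=\II\{\zeta_t\leq f(X_t,y_i)\}$. The law of a non-decreasing binary vector is determined by its mean. Given $(X_{t'},\zeta_{t'})_{t'<t}$, the vector $W_t$ has mean $(F(y_i))_{i\leq k}$. Hence the $W_t$ are i.i.d., and we call their law $P$. Also,
$$M_T(\kappa,y_i)=\E\Big[\prod_{t=1}^T\frac{\kappa+W_{t,i}}{\kappa+F(y_i)}\,\Big|\,X_1,\dots,X_T\Big]\,.$$
By Jensen's inequality, $\E\max_iM_{2n}(\kappa,y_i)\leq S_{2n}(\Q)$, where $\Q$ is the chain $q_i(W)=\kappa+W_i$. For $i<j$,
$$\frac{P(\sqrt{q_j}-\sqrt{q_i})^2}{Pq_i}=\frac{(\sqrt{\kappa+1}-\sqrt\kappa)^2\,(F(y_j)-F(y_i))}{\kappa+F(y_i)}\leq\frac{F(y_j)-F(y_i)}{s^2}\,,$$
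because $(\sqrt{\kappa+1}-\sqrt\kappa)^2\leq1/(\kappa+1)\leq1/s$. Split $\Q$ into at most $1+2n\Delta/s^2$ chains, on each of which $F$ varies by at most $s^2/(2n)$. \Cref{lemma:S} gives $S_{2n}(\Q)\leq8e(1+2n\Delta/s^2)\leq44(1+n\Delta/s^2)$. Each $M_T(\kappa,y_i)$ is a martingale under (A$_2$), so Doob's inequality concludes the proof.\qed

\medskip
The last lemma shows that rounding a stationary bet has only a second-order cost.

\begin{lemma}\label{lemma:round}
Let $\mu,z_1,\dots,z_T\geq0$ and $\varphi(\kappa)=\sum_t\log\frac{\kappa+z_t}{\kappa+\mu}$. If $0<\kappa^\star<\kappa$ and $\varphi'(\kappa^\star)=0$, then
$$\varphi(\kappa)\geq\Big(1-\frac{4(\sqrt\kappa-\sqrt{\kappa^\star})^2}{\kappa+\mu}\Big)\varphi(\kappa^\star)\,.$$
\end{lemma}

\begin{proof}
Let $u_t=\frac{z_t-\mu}{\kappa^\star+z_t}\in[-\mu/\kappa^\star,1)$ and $\eta=\frac{\kappa-\kappa^\star}{\kappa+\mu}\in(0,1)$. Stationarity means that $\sum_tu_t=0$. Define
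$$\chi(u)=-\log(1-u)-u=u^2\int_0^1\frac{\tau\,\dd\tau}{1-\tau u}\geq0\,.$$
We have $1-u_t=\frac{\kappa^\star+\mu}{\kappa^\star+z_t}$ and $1-\eta u_t=\frac{\kappa+z_t}{\kappa+\mu}(1-u_t)$. Hence $\varphi(\kappa^\star)=\sum_t\chi(u_t)$ and $\varphi(\kappa^\star)-\varphi(\kappa)=\sum_t\chi(\eta u_t)$. The map $x\mapsto\frac{1-x}{1-\eta x}$ is decreasing for $x<1$, so the integral formula gives
$$\chi(\eta u_t)\leq\eta^2\,\frac{\kappa^\star+\mu}{\kappa^\star+\eta\mu}\,\chi(u_t)=\frac{(\kappa-\kappa^\star)^2}{\kappa(\kappa+\mu)}\,\chi(u_t)\,.$$
It remains to sum over $t$ and use $(\kappa-\kappa^\star)^2\leq4\kappa(\sqrt\kappa-\sqrt{\kappa^\star})^2$.\qed
\end{proof}

\section{Conclusion}

Up to iterated logarithms, making a coin-betting confidence sequence uniform over a monotonic process adds $\log(1+m/\sigma)$ to its threshold for i.i.d.\ data, and $\log(1+m/\sigma^2)$ when only the conditional mean is constant. For i.i.d.\ data, the resulting width is asymptotically minimax, including its constant.

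Two limitations remain. We have not optimised $K$, so the gain over \citet{cfr} lies in the rates, the leading constants and the behaviour near jumps. We claim no numerical gain for smooth $F$ at small sample sizes. Also, \Cref{pro:dep} concerns the coin-betting statistic, at means bounded away from $0$ and $1$. Whether a band of a different form can avoid the exponent $2$ under dependence is an open question.

\begin{thebibliography}{99}

\bibitem[Cai et~al.(2026)]{chr}
Cai, L., Hu, Q., Ramdas, A., 2026. Asymptotic anytime-valid simultaneous confidence regions for distribution functions. arXiv:2612.50959.

\bibitem[Choi(1994)]{choi}
Choi, K.P., 1994. On the medians of gamma distributions and an equation of Ramanujan. Proc. Amer. Math. Soc. 121.

\bibitem[Clerico et~al.(2025)]{cfr}
Clerico, E., Flynn, H.E., Rebeschini, P., 2025. Uniform mean estimation for monotonic processes. arXiv:2502.01244.

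\bibitem[Cover and Ordentlich(1996)]{co}
Cover, T.M., Ordentlich, E., 1996. Universal portfolios with side information. IEEE Trans. Inf. Theory 42.

\bibitem[D\"umbgen and Spokoiny(2001)]{ds}
D\"umbgen, L., Spokoiny, V.G., 2001. Multiscale testing of qualitative hypotheses. Ann. Statist. 29.

\bibitem[D\"umbgen and Wellner(2023)]{dw}
D\"umbgen, L., Wellner, J.A., 2023. A new approach to tests and confidence bands for distribution functions. Ann. Statist. 51.

\bibitem[Horstein(1963)]{horstein}
Horstein, M., 1963. Sequential transmission using noiseless feedback. IEEE Trans. Inf. Theory 9.

\bibitem[Howard and Ramdas(2022)]{hr}
Howard, S.R., Ramdas, A., 2022. Sequential estimation of quantiles with applications to A/B testing and best-arm identification. Bernoulli 28.

\bibitem[Howard et~al.(2021)]{hrms}
Howard, S.R., Ramdas, A., McAuliffe, J., Sekhon, J., 2021. Time-uniform, nonparametric, nonasymptotic confidence sequences. Ann. Statist. 49.

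\bibitem[Hultberg et~al.(2026a)]{hzra}
Hultberg, B., Zachariah, D., Ribeiro, A.H., 2026a. Anytime-valid conformal risk control. arXiv:2602.04364.

\bibitem[Hultberg et~al.(2026b)]{hzrb}
Hultberg, B., Zachariah, D., Ribeiro, A.H., 2026b. Anytime valid confidence bands for distribution functions. arXiv:2610.36149.

\bibitem[Kakutani(1948)]{kakutani}
Kakutani, S., 1948. On equivalence of infinite product measures. Ann. of Math. 49.

\bibitem[Khoshnevisan et~al.(2005)]{klm}
Khoshnevisan, D., Levin, D.A., M\'endez-Hern\'andez, P.J., 2005. On dynamical Gaussian random walks. Ann. Probab. 33.

\bibitem[Koml\'os et~al.(1975)]{kmt}
Koml\'os, J., Major, P., Tusn\'ady, G., 1975. An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrsch. Verw. Gebiete 32.

\bibitem[Mineiro and Howard(2023)]{mh}
Mineiro, P., Howard, S.R., 2023. Time-uniform confidence bands for the CDF under nonstationarity. arXiv:2302.14248.

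\bibitem[Mountford(1992)]{mountford}
Mountford, T.S., 1992. Quasi-everywhere upper functions. S\'eminaire de Probabilit\'es 26, 95--106.

\bibitem[Nguyen et~al.(2024)]{nguyen}
Nguyen, D.T., Pathak, R., Angelopoulos, A.N., Bates, S., Jordan, M.I., 2024. Data-adaptive tradeoffs among multiple risks in distribution-free prediction. arXiv:2403.19605.

\bibitem[Orabona and Jun(2024)]{oj}
Orabona, F., Jun, K.-S., 2024. Tight concentrations and confidence sequences from the regret of universal portfolio. IEEE Trans. Inf. Theory 70.

\bibitem[Shtarkov(1987)]{shtarkov}
Shtarkov, Y.M., 1987. Universal sequential coding of single messages. Probl. Inf. Transm. 23.

\bibitem[Waudby-Smith and Ramdas(2024)]{wr}
Waudby-Smith, I., Ramdas, A., 2024. Estimating means of bounded random variables by betting. J. R. Stat. Soc. B 86.

\bibitem[Wong and Shen(1995)]{ws}
Wong, W.H., Shen, X., 1995. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Ann. Statist. 23.

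\end{thebibliography}
\end{document}
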